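# Structural Bounds for the Hyperbolic Navigation Game from Ptolemy's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the navigation game of Gulyás, Bíró, Kőrösi, Rétvári and Krioukov, each node buys as few links as it needs to route greedily to all the others. Here we give a short proof of their bounds on connection probabilities and degrees, with error terms, for nodes placed uniformly in a hyperbolic disk and for the equilibrium of least total length. By Ptolemy's inequality, a link is forbidden if one region is occupied and forced if another is empty. The two areas give the constants. In the limit of many nodes and low density, the average degree lies between 1 and 4. For large degrees below a natural cutoff, the cumulative degree distribution then has order $k^{-2}$, and clustering is inversely proportional to expected degree up to constant factors. No independence between links is assumed.

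---

A message can often find its way through a network without a map, by always stepping to the neighbour nearest its destination [1, 2]. This works especially well when distances are hyperbolic [3]. Gulyás et al. [4] asked what networks arise if every node wants this ability at the lowest price. For uniformly placed nodes they obtained two-sided bounds on the connection probability and the expected degrees, and from these a power law and strong clustering.

Their derivation occupies five appendices. It approximates regions that depend on where the nodes lie in the disk, and integrates with Bessel, Struve and dilogarithm functions. The lower bound on the connection probability is justified only after integration over positions. For the degree distribution and clustering, links are treated as independent. We know of no other derivation. Later work concerns related games [5, 6] and algorithms for sparse navigable graphs [7, 8]. The rigorous results on hyperbolic random graphs in [9, 10] concern links set by a distance threshold.

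Here we derive the bounds from one four-point inequality and two elementary integrals. The idea of excluding a link when a lens-shaped region contains a better neighbour is from [4], as is the observation that a node must link to those whose nearest node it is. Our contribution is to define the lens through the hyperbolic Ptolemy inequality, a classical result (see [11] for its history). This lens never leaves the disk, its area depends only on the length of the link, and it yields the lower bound as well as the upper one. Counting links through empty regions is standard in geometric probability [12]. The weight coordinates and the asymptotic form of our estimate for intersecting disks are familiar from [3, 9]. Every estimate we need is proved below.

## Results

**Game definition.**

Place $N\ge3$ players independently and uniformly in a hyperbolic disk $D$ with centre $o$, radius $R$ and area $A=2\pi(\cosh R-1)$. Their density is $\delta=N/A$. Each player $u$ chooses a set of outgoing links $u\to v$, and their number $k_u$ is its degree. A message moves to the neighbour nearest its target, and is lost if that step does not bring it strictly closer. The cost of $u$ is $k_u$ if its messages reach every other player, and infinite otherwise.

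**Nash equilibria of the game.**

Call a set of players a *cover* for $u$ if, for each player $t\ne u$, it contains some $v$ with $d(v,t)<d(u,t)$. Finite cost requires a cover. Linking to everyone gives finite cost, so in equilibrium every player has a cover. Conversely, if all players have covers, every step makes progress and every message arrives. The equilibria are therefore the profiles in which each player picks a smallest cover.

As in [4], we study the *shortest equilibrium*, in which each player picks a smallest cover of least total length. Ties may be broken by any fixed rule based on the positions.

Write $\ell_{uv}=2\sinh(d(u,v)/2)$. Any four points satisfy Ptolemy's inequality (Methods):

$$\ell_{uv}\,\ell_{zt}\le \ell_{uz}\,\ell_{vt}+\ell_{vz}\,\ell_{ut}.\tag{1}$$

Let $B(a,\rho)$ be the open disk with centre $a$ and radius $\rho$. For $u,v\in D$ at distance $d>0$, define the *lens* and the *forcing region*

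$$L_{uv}=\{z:\ell_{uz}+\ell_{vz}<\ell_{uv}\},\qquad F_{uv}=B(v,d)\cap B(u,d+\ln4).\tag{2}$$

Clearly $L_{uv}\subset F_{uv}$. We call either region *vacant* if it contains no player other than $u$ and $v$.

**Lemma 1.** *The lens $L_{uv}$ lies in $D$. In the shortest equilibrium,*

$$F_{uv}\text{ is vacant}\ \Longrightarrow\ u\to v\ \Longrightarrow\ L_{uv}\text{ is vacant}.$$

*Proof.* If $z\in L_{uv}$, then (1) gives $\ell_{zt}<\max(\ell_{ut},\ell_{vt})$ for every point $t$. Taking $t=o$ shows that $z\in D$. The same inequality shows that a target closer to $v$ than to $u$ is also closer to $z$ than to $u$. Moreover $\ell_{uz}<\ell_{uv}$. So if $z$ is a player, replacing $v$ by $z$ in a cover for $u$ gives a cover that is shorter and no larger. This proves the second implication.

Now let $F_{uv}$ be vacant. To reach $v$, player $u$ links to some $z\in B(v,d)$. If $z\ne v$, then $d(u,z)\ge d+\ln4$, and hence

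$$\ell_{uz}\ge2\ell_{uv}>\ell_{uv}+\ell_{vz}.$$

Thus $v\in L_{uz}$, which contradicts $u\to z$. ∎

**Structural properties of the shortest equilibrium.**

Let $p(u,v)$ be the probability of $u\to v$ given the two positions. Let $\bar k(r)$ be the expected degree of a player at distance $r$ from $o$, and let $\bar k=\mathbb E\,k_u$. The *weight* of a point at distance $r$ from $o$ is

$$w=e^{(R-r)/2}.$$

Let $T_u$ count the ordered pairs $(v,z)$ with $u\to v$, $u\to z$ and $v\to z$. Local and average clustering are

$$\bar c(r)=\frac{\mathbb E[T_u\mid r_u=r]}{\mathbb E[k_u(k_u-1)\mid r_u=r]},\qquad \bar c=\mathbb E\,\frac{T_u}{k_u(k_u-1)},$$

with $0/0=0$. The first is the ratio used in [4], here taken with the true joint probabilities of the links.

Put $m=\min(N,1/\delta)$. By the *sparse limit* we mean $m\to\infty$, with no further relation between $N$ and $\delta$. All asymptotic notation refers to this limit.

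**Theorem.** *For uniformly placed players, the shortest equilibrium has the following properties.*

*(a) For all $N\geq 3$ and $R$, and any two positions at distance $d>0$,*

$$\Big(1-\frac{8\delta e^{d/2}}{N}\Big)_+^{N-2}\le p(u,v)\le\Big(1-\frac{2\delta(e^{d/2}-\pi)}{N}\Big)^{N-2}.\tag{3}$$

*(b) The expected degree satisfies*

$$\big(\tfrac12-o(1)\big)\,e^{(R-r)/2}\le\bar k(r)\le(2+4\pi\delta)\,e^{(R-r)/2}.\tag{4}$$

*The upper bound always holds. The lower bound holds in the sparse limit if $w=o(m)$.*

*(c) Always $1\le\bar k\le4+8\pi\delta$. Once $m$ exceeds an absolute constant,*

$$1\le\bar k\le4.\tag{5}$$

*(d) In the sparse limit, if $k\to\infty$ and $k=o(m)$, then*

$$\big(\tfrac14-o(1)\big)\,k^{-2}\le\mathbb P(k_u\ge k)\le\big(4+o(1)\big)\,k^{-2}.\tag{6}$$

*(e) In the sparse limit $\bar c$ stays above a positive constant, and if $1000\le w=o(m)$, then*

$$\bar c(r)=\Theta\big(1/\bar k(r)\big).\tag{7}$$

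When $\delta e^{d/2}$ is bounded, the two sides of (3) equal $e^{-8\delta e^{d/2}}$ and $e^{-2\delta e^{d/2}}$ up to factors $1+o(1)$. Thus (3)–(5) are the bounds with the same numbers in [4], and the lower bound in (3) now holds for each pair of positions. The constants in (6) are those of Appendix 6 of [4]. The proofs are in Appendices 1–6 below.

## Discussion

The constants have a common origin. The lens has area about $2e^{d/2}$, the forcing region has area at most $8e^{d/2}$, and the part of $D$ within distance $d$ of a player has area about $4we^{d/2}$. The ratios $4w/8$ and $4w/2$ bound the degree. Since a weight exceeds $h$ with probability about $h^{-2}$, the average degree and the power law follow.

The bounds in [4] are stated without error terms or ranges, but some are necessary. As $d\to0$ the forcing region shrinks to a point, so $p(u,v)\to1>e^{-2\delta}$. Also $\bar k(r)=O(m)$ at every radius (Appendix 3), so the lower bound in (4) fails for weights much larger than $m$. The restriction on weights concerns a vanishing fraction of the players.

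Treating links as independent, [4] also obtains a closed formula for $P(k)=\mathbb P(k_u=k)$, decaying as $k^{-3}$, and numerical constants such as $\bar c\approx0.45$. We do not prove these for the equilibrium. The formula cannot be exact, since it gives positive probability to degree zero. We prove the power law in the cumulative form (6), which implies that the average of $P(j)$ over $k\le j<5k$ has order $k^{-3}$, and we determine clustering up to constant factors. Non-uniform placements are not considered.

## Methods

**Hyperbolic geometry.** We use the following textbook facts [13]. In the upper half-plane model the area element is $dx\,dy/y^2$, and

$$\ell_{ab}=\frac{|a-b|}{\sqrt{y_ay_b}},\qquad d(a,b)\ge|\ln(y_a/y_b)|.$$

Dividing the Euclidean Ptolemy inequality by $\sqrt{y_uy_vy_zy_t}$ gives (1). An isometry takes any pair of points to any other pair at the same distance. In polar coordinates $(r,\phi)$ about $o$ the area element is $\sinh r\,dr\,d\phi$, and

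$$\cosh d(a,b)=\cosh(r_a-r_b)+2\sinh r_a\sinh r_b\,\sin^2\frac{\phi_a-\phi_b}{2}.\tag{8}$$

**Scaled distances and weights.** Put $s_{ab}=\delta e^{d(a,b)/2}$, so that $0\le s_{ab}-\delta\ell_{ab}\le\delta$. The *mass* of a region is $\mu(Z)=\delta\operatorname{area}(Z\cap D)$. A player falls in $Z$ with probability $\mu(Z)/N$.

Since $m^2\le A\le\pi e^R$, the sparse limit has $R\to\infty$, and $w=o(m)$ implies $r\to\infty$. For $1\le h\le e^{R/2}$,

$$\mathbb P(w_u>h)=\frac{\sinh^2(R/2-\ln h)}{\sinh^2(R/2)}\le h^{-2},\tag{9}$$

with asymptotic equality if $h=o(m)$.

We write $\mathbb P_w$ and $\mathbb E_w$ when player $u$ is fixed at angle $0$ and weight $w$. An estimate proved along every sequence of weights in a range holds uniformly over that range, as one sees by choosing nearly worst weights.

## Appendix 1 - Two areas

**Lemma 2.** *If $d(u,v)=d>0$, then $\operatorname{area}L_{uv}\ge2e^{d/2}-2\pi$. Any two disks satisfy*

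$$\operatorname{area}\big(B(a,\rho)\cap B(b,\rho')\big)\le4e^{(\rho+\rho'-d(a,b))/2}.\tag{10}$$

*Proof.* Put $u=(-\sigma,1)$ and $v=(\sigma,1)$, where $\sigma=\sinh(d/2)$. A point $z=(x,y)$ is in the lens when $|z-u|+|z-v|<2\sigma\sqrt y$. This requires $y>1$. It then says that $z$ lies inside the ellipse with foci $u,v$ and semi-axes $\sigma\sqrt y$ and $\sigma\sqrt{y-1}$, that is, $x^2/y+y-1<\sigma^2$. With $x=\tau y$, the lens becomes $1<y<(1+\sigma^2)/(1+\tau^2)$, and its area is

$$\int_{-\sigma}^{\sigma}\ln\frac{1+\sigma^2}{1+\tau^2}\,d\tau=4\sigma-4\arctan\sigma.$$

The first claim follows because $4\sigma=2e^{d/2}-2e^{-d/2}$ and $\pi/2-\arctan\sigma\ge(1+\sigma^2)^{-1/2}\ge e^{-d/2}$.

For (10), put $a=(0,1)$ and $b=(0,e^{d(a,b)})$. The first disk lies in $|x|<e^{\rho/2}\sqrt y$, and the second in $y>y_0=e^{d(a,b)-\rho'}$. Their intersection has area at most

$$\int_{y_0}^\infty2e^{\rho/2}y^{-3/2}\,dy=4e^{\rho/2}y_0^{-1/2}.\qquad∎$$

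## Appendix 2 - Connection probability

Lemma 2 and the inclusion $L_{uv}\subset D$ give

$$2(s_{uv}-\pi\delta)\le\mu(L_{uv})\le\mu(F_{uv})\le8s_{uv}.$$

Either region $Z$ is vacant with probability $(1-\mu(Z)/N)^{N-2}$. Lemma 1 now proves (a).

The same argument handles several links. Suppose $m\ge8$. Fix the positions of at most four players, and prescribe $j\le3$ links among them, of scaled lengths $s_1,\dots,s_j$. The remaining players, at least $N/2$ in number, must avoid the lens of the longest link. Hence

$$\mathbb P(\text{all }j\text{ links are present})\le e^{\pi\delta-\max_i s_i}\le2e^{-\max_i s_i}\le2\prod_ie^{-s_i/3}.\tag{11}$$

## Appendix 3 - Expected degree

**Upper bound.** The points of weight greater than $h\ge1$ form the disk $B(o,R-2\ln h)$. So (10) gives, for every $a\in D$,

$$\mu\{z:s_{az}<s,\ w_z>h\}\le4sw_a/h.\tag{12}$$

Integrating over level sets, we obtain for every non-increasing $f\ge0$

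$$\int_{w_z>h}f(s_{az})\,\mu(dz)\le\frac{4w_a}{h}\int_0^\infty f(s)\,ds.\tag{13}$$

Let $U_u\ge k_u$ count the players $v\ne u$ for which $L_{uv}$ is vacant. Take $h=1$ and $f(s)=\min\{1,(1-2(s-\pi\delta)/N)_+^{N-2}\}$. Then

$$\mathbb E_wU_u\le\frac{N-1}{N}\,4w\Big(\pi\delta+\frac{N}{2(N-1)}\Big)\le(2+4\pi\delta)\,w.$$

This is the upper bound in (b). By (9), $\mathbb E\,w_u\le2$. Every player needs a link, so

$$1\le\bar k\le\mathbb E\,U_u\le4+8\pi\delta,\tag{14}$$

which is the first assertion of (c).

**Lower bound.** Use the coordinates $w$ and $\xi=N\phi/2\pi$, with $-\pi<\phi\le\pi$. Consider points for which both coordinates are $o(m)$. For these, $\sinh r\sim e^R/(2w^2)$, while $\delta\sim N/(\pi e^R)$. The area element and equation (8), the latter multiplied by $2\delta^2$, give

$$d\mu=(2+o(1))\,w^{-3}\,dw\,d\xi,\qquad s_{ab}=(1+o(1))\frac{|\xi_a-\xi_b|}{w_aw_b}+o(1).\tag{15}$$

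Let $u$ have weight $w=o(m)$, and fix $0<s'<s$ and $h>1$. By (15), the region $\{z:w_z\le h,\ |\xi_z|\le s'ww_z\}$ eventually lies in $\{z:s_{uz}<s\}$ and has mass $(4+o(1))(1-1/h)s'w$. Letting $s'\to s$ and $h\to\infty$, we see that (12) is sharp:

$$\mu\{z:s_{uz}<s\}=(4+o(1))\,sw.\tag{16}$$

The region $F_{uv}$ is vacant with probability at least $e^{-8s_{uv}}-o(1)$, uniformly for bounded $s_{uv}$. So, for fixed $M$, the expected number of players $v$ with $s_{uv}<M$ and $F_{uv}$ vacant is at least

$$(4-o(1))\,w\int_0^Me^{-8s}\,ds=\big(1-e^{-8M}-o(1)\big)\frac w2.\tag{17}$$

Player $u$ links to all of them. Letting $M\to\infty$ completes (b).

**Cutoff.** A disk of radius $d$ has area at most $\pi e^d$, so $\mu\{z:s_{uz}<s\}\le\pi s^2/\delta$. With (11) this gives $\bar k(r)\le4\pi/\delta$ for $m\ge8$. Since also $\bar k(r)<N$, we have $\bar k(r)=O(m)$ at every radius.

## Appendix 4 - Degree distribution

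**Degree at a given weight.** We first show that if $w\to\infty$ and $w=o(m)$, then for every $\varepsilon>0$

$$\mathbb P_w\big(\tfrac12-\varepsilon<k_u/w<2+\varepsilon\big)\to1.\tag{18}$$

Fix $M$ and put $Q=\{v\in D:s_{uv}<M\}$, so that $\mu(Q)\sim4Mw$ by (16). Let $Z_v$ denote either $F_{uv}$ throughout or $L_{uv}$ throughout. Let $X$ count the players $v\in Q\setminus\{u\}$ with $Z_v$ vacant. Since $\mu(Z_v)\le8M$,

$$\mathbb E_wX=\int_Qe^{-\mu(Z_v)}\mu(dv)+o(w),$$

$$\mathbb E_wX(X-1)\le\iint_{Q^2}e^{-\mu(Z_v\cup Z_{v'})}\mu(dv)\,\mu(dv')+o(w^2).$$

By two applications of (12), all but a fraction $O(w^{-1/3})$ of the pairs in $Q^2$ have $w_v\le w^{1/3}$ and $s_{vv'}\ge w^{1/3}$. For these pairs, (10) and $Z_v\subset B(v,d(u,v))$ give

$$\mu(Z_v\cap Z_{v'})\le\frac{4s_{uv}s_{uv'}}{s_{vv'}}\le4M^2w^{-1/3}\to0.$$

The double integral is therefore $(\mathbb E_wX)^2+o(w^2)$, and the variance of $X$ is $o(w^2)$. By Chebyshev's inequality, $(X-\mathbb E_wX)/w\to0$ in probability.

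Call the two counts $X_F$ and $X_L$. Lemma 1 gives $X_F\le k_u\le X_L+Y$, where $Y$ counts the links of $u$ of scaled length at least $M$. The mean of $X_F$ is at least (17), and that of $X_L$ is at most $(2+4\pi\delta)w$. By (11) and (13),

$$\mathbb E_wY\le8w\int_0^\infty e^{-\max(s,M)}\,ds=8w(M+1)e^{-M}.$$

Applying Markov's inequality to $Y$ and letting $M\to\infty$ proves (18).

**Averaging over the weight.** For $j\le3$, (11) and (13) bound the $j$th factorial moment of $k_u$ by $2(12w)^j$. Hence, uniformly over all weights,

$$\mathbb E_wk_u^2=O(w^2),\qquad\mathbb E_wk_u^3=O(w^3).\tag{19}$$

Let $k\to\infty$ with $k=o(m)$, and fix a small $\varepsilon>0$. By (9) and (18), the weights between $(2+\varepsilon)k$ and $k/\varepsilon$ contribute $((2+\varepsilon)^{-2}-\varepsilon^2+o(1))k^{-2}$ to $\mathbb P(k_u\ge k)$. For the upper bound, split the weights into three ranges.

- Weights above $k/(2+\varepsilon)$ contribute at most $(2+\varepsilon)^2k^{-2}$, by (9).
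- Weights between $\varepsilon k$ and $k/(2+\varepsilon)$ contribute $o(k^{-2})$, by (9) and (18).
- Weights below $\varepsilon k$ contribute $O(\varepsilon k^{-2})$, by (19) and Markov's inequality, since (9) gives $\mathbb E[w_u^3;\,w_u<\varepsilon k]\le3\varepsilon k$.

Letting $\varepsilon\to0$ proves (d).

## Appendix 5 - Clustering

Let $1000\le w=o(m)$. By (b), (19) and Jensen's inequality, $\mathbb E_wk_u(k_u-1)=\Theta(w^2)$. To prove (7), it remains to show that $\mathbb E_wT_u=\Theta(w)$.

**Upper bound.** For a pair counted by $T_u$, let $a$ be the player of smaller weight and $b$ the other. Apply (11) to the link $u\to a$ and the link between $a$ and $b$, which has two possible directions. By (13) with $h=w_a$, integration over $b$ gives a factor of at most $12$. Integration over $a$ gives at most $12w$. Thus $\mathbb E_wT_u\le576w$.

**Lower bound.** Consider three players $v,z,t$ for which the six numbers

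$$\xi_v/w,\quad\xi_z-\xi_v,\quad\xi_t-\xi_v,\quad w_v,\quad w_z,\quad w_t$$

exceed $1,\ 12,\ 9,\ 10,\ 10,\ 1$, respectively, by amounts in $[0,10^{-3}]$. By (15), the expected number of such triples is $\Theta(w)$, and their scaled distances are eventually within 2% of these values:

| $s_{uv}$ | $s_{uz}$ | $s_{vz}$ | $s_{zt}$ | $s_{vt}$ | $s_{ut}$ |
|---|---|---|---|---|---|
| 0.1 | 0.1 | 0.12 | 0.3 | 0.9 | 1 |

Call the triple *isolated* if no fifth player is within scaled distance $2$ of $v$, $z$ or $t$. By (12), the excluded region has mass at most $170$. Each triple is therefore isolated with probability at least $e^{-170}-o(1)$.

In an isolated triple, $u$ is the nearest player to both $v$ and $z$, so $u\to v$ and $u\to z$. To reach $t$, player $v$ must link to $z$ or to $t$. Since $0.12+0.3<0.9$, we have $z\in L_{vt}$, so Lemma 1 rules out $t$. Hence $v\to z$. Different isolated triples give different pairs $(v,z)$, because $t$ is the third-nearest player to $z$. Thus $\mathbb E_wT_u=\Omega(w)$, which proves (7).

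**Average clustering.** Put $C_u=T_u/(k_u(k_u-1))\in[0,1]$. Hölder's inequality gives

$$\mathbb E_wT_u\le\mathbb E_w[C_uk_u^2]\le(\mathbb E_wC_u)^{1/3}(\mathbb E_wk_u^3)^{2/3}.$$

By (19) and the lower bound just proved, $\mathbb E_wC_u$ stays above a positive constant for $1000\le w\le2000$. By (9), so does the probability of this range. This completes (e).

## Appendix 6 - Average degree

It remains to remove the term $8\pi\delta$ from (14). In an isolated triple, the table shows that $L_{zu}$, $L_{zv}$ and $L_{zt}$ are all vacant, so $U_z\ge3$.

On the other hand, $\{u,t\}$ is a cover for $z$. For the targets $u,v,t$ this is read from the table. For any other target $q$, (1) gives

$$\ell_{qu}\ell_{zo}\le\ell_{qz}\ell_{uo}+\ell_{uz}\ell_{qo}.$$

For large $m$ we have $\ell_{zo}\ge e^{R/2}/11$, $\ell_{uo}\le e^{R/2}/1000$ and $\ell_{qo}\le e^{R/2}$. We also have $\delta\ell_{uz}\le0.11$ and $\delta\ell_{qz}\ge2-\delta$. Therefore

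$$\ell_{qu}\le0.011\,\ell_{qz}+11\,\ell_{uz}<\ell_{qz},$$

as required. Hence $k_z\le2\le U_z-1$.

The player $z$ determines $u,v,t$ as its three nearest players, in that order. Summing over the players $u$ with $1000\le w_u\le2000$, we find that the expected number of such $z$ is at least $cN$, for an absolute constant $c>0$ and all large $m$. By (14), $\bar k\le4+8\pi\delta-c$, which is below $4$ for large $m$. This completes (c) and the proof of the theorem. ∎
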